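# Dataset Distillation with Corrupted Pixels Has a Threshold at ρ = 1/k

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Inducing Points can learn useful datasets even when a random fraction $\rho$ of the pixels is frozen at noise. We ask how many such images are needed to reproduce a given model exactly. For polynomial kernels of degree $k$ on $\mathbb R^d$, the answer jumps at $\rho=1/k$. Below this value, a model supported on $m$ clean images needs $O(m+\log d)$ corrupted ones, and we find the leading constant for generic models. Above it, every nonzero model needs $\Theta(d^{k-1})$ corrupted images, even if it was trained on a single point. Approximate distillation of a one-point model has the same threshold. The main step is a lower bound on the length of linear relations among tensor powers of partly random vectors, valid when the other coordinates are chosen after seeing the randomness.

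## 1 Introduction

Dataset distillation replaces a training set by a small synthetic one that yields nearly the same model. Nguyen, Chen and Lee (2021) do this for kernel ridge-regression (KRR) with their Kernel Inducing Points algorithm, KIP. Its variant $\mathrm{KIP}_\rho$ fills a random fraction $\rho$ of each support image with noise and trains only the remaining pixels. The resulting datasets remain useful at $\rho=0.9$.

The free pixels have two jobs: they must carry the signal and cancel the noise. A count of parameters suggests that this costs a factor $1/(1-\rho)$ in the number of images. But a nonlinear kernel multiplies pixels together, so products of noise values must cancel too. This leads to the following question.

**Question:** *How much corruption can a dataset absorb before small exact distillations cease to exist?*

For a kernel of degree $k$, the answer is a fraction $1/k$. Below that level, the noise can play the role of the randomness in a secret sharing scheme, and it cancels exactly. Above it, we prove that no choice of free pixels and labels succeeds until the dataset is, up to a constant factor, large enough to encode an arbitrary model.

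### 1.1 Summary of contributions

- **High corruption.** For $\rho>1/k$, exact distillation of any nonzero model takes $\Theta(d^{k-1})$ images (Theorem 1).
- **Low corruption.** For $\rho<1/k$, we find the optimal size for a generic $m$-point model up to a factor $1+o(1)$. When $\log d\ll m\ll d^{k-1}$, it is $(k-1)m/(1-k\rho)$ (Theorem 2).
- **Approximation.** For a one-point model in high dimension, squared error $\epsilon$ takes $O(\log(1/\epsilon))$ images if $\rho<1/k$, and $\epsilon^{-\Theta(1)}$ images otherwise (Theorem 3).
- **Short relations.** Both exact lower bounds follow from one statement: along a relation with at most $cd^{k-1}$ terms, the average corruption rate is at most about $1/k$ (Theorem 4).

## 2 Setup

Fix $k\ge2$ and $0<\rho<1$. Labels are scalar. "With high probability" means with probability tending to one as $d\to\infty$.

**Definition 1.** A kernel $K$ on $\mathbb R^d$ has *degree $k$* if its reproducing kernel Hilbert space $\mathcal H$ consists of polynomials of degree at most $k$ and contains every monomial of degree $k$.

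This includes $\langle x,x'\rangle^k$ and $(1+\langle x,x'\rangle)^k$. It also includes the NNGP and neural tangent kernels of a one-hidden-layer network with a polynomial activation of degree $k$ and positive weight and bias variances.

**Definition 2.** A *template* is a vector of $d$ coordinates, each independently *frozen* with probability $\rho$ and otherwise *free*. Frozen coordinates hold independent uniform values in $[-1,1]$. A *completion* of $n$ templates is a matrix $X\in\mathbb R^{n\times d}$, with rows $x_i$, that agrees with all frozen values. The *mask* $\Omega_s\subset[n]$ is the set of rows frozen in column $s$.

KRR on $(X,y)$ with ridge $\lambda>0$ returns $\sum_i a_iK(x_i,\cdot)$, where $a=(K_{XX}+\lambda I)^{-1}y$. Learning the labels therefore amounts to choosing $a$ freely.

**Definition 3.** Given $f\in\mathcal H$, draw a sequence of independent templates, independently of $f$. The *corrupted size* $n_\rho(f)$ is the least $n$ such that KRR returns $f$ on some labeled completion of the first $n$ templates.

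If $f$ was trained on a dataset $D$, such a completion is a strong $0$-approximation of $D$ in the sense of Nguyen et al. Extra templates never hurt, since they can receive coefficient zero.

By the reproducing property, KRR returns $f$ exactly when
$$\sum_i a_i\,g(x_i)=\langle f,g\rangle_{\mathcal H}\qquad\text{for all }g\in\mathcal H. \tag{1}$$
Letting $g$ range over the monomials of degree $k$ gives the necessary condition
$$\sum_i a_i\,x_i^{\otimes k}=W_f, \tag{2}$$
where the tensor $W_f$ depends only on $f$ and $K$.

**Example 1: The linear kernel.** In degree one, take all $a_i=1$. It suffices that each pixel be free in some image, so $O(\log d)$ images are enough for every $\rho<1$. The threshold is a nonlinear phenomenon.

**Example 2: No corruption.** The model $K(z,\cdot)$ needs one clean image. A generic model needs $\Omega(d^{k-1})$, because $n$ labeled images have $n(d+1)$ parameters and $\dim\mathcal H\ge\binom{d+k-1}{k}$.

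## 3 Interpolated Inducing Points

At low corruption, the noise can be cancelled by passing a polynomial curve through both the clean images and the corrupted ones. Along the curve, each $g\in\mathcal H$ becomes a univariate polynomial, so (1) reduces to a quadrature rule. This is the encoding used in packed secret sharing (Franklin and Yung, 1992) and Lagrange coded computing (Yu et al., 2019), with the nodes adapted to $f$.

> **Algorithm 1: Interpolated inducing points**
>
> **Require:** A model $f=\sum_{l=1}^m\beta_lK(z_l,\cdot)$ with all $\beta_l\ne0$, and $n$ templates with all $|\Omega_s|\le t$.
>
> 1. Choose distinct reals $u_1,\dots,u_m,v_1,\dots,v_n$ and weights $a_i$ such that $\sum_l\beta_lh(u_l)=\sum_ia_ih(v_i)$ for all polynomials $h$ of degree at most $n+m-2$.
> 2. For each pixel $s$, interpolate a polynomial $P_s$ of degree at most $m+t-1$ with $P_s(u_l)=z_{ls}$ for all $l$, and with $P_s(v_i)$ equal to the frozen value for all $i\in\Omega_s$.
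> 3. **Return** $x_i=(P_1(v_i),\dots,P_d(v_i))$ and $y=(K_{XX}+\lambda I)a$.

Proposition 1 in the Appendix shows that this succeeds whenever
$$n\ge(k-1)m+k(t-1)+2. \tag{3}$$
Since $t$ is at least about $\rho n$, the method breaks down at $\rho=1/k$. Our main result is that every method does.

## 4 Results

We treat exact distillation on each side of the threshold, and then approximate distillation. Proofs are in Appendix B. Write
$$H(\theta)=\theta\log\frac\theta\rho+(1-\theta)\log\frac{1-\theta}{1-\rho}.$$

### 4.1 High Corruption Results

**Theorem 1.** *Let $\rho>1/k$. There are constants $c,C>0$, depending only on $k$ and $\rho$, such that for every kernel of degree $k$ and every nonzero $f\in\mathcal H$, with high probability*
$$c\,d^{k-1}\le n_\rho(f)\le C\,d^{k-1}.$$
*Moreover, with high probability, every completion of $\lfloor cd^{k-1}\rfloor$ templates has linearly independent tensor powers $x_i^{\otimes k}$.*

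By Example 2, a one-point model now costs as much, up to a constant, as a generic model costs without corruption.

### 4.2 Low Corruption Results

For $\rho<1/k$ and $m\ge1$, there is a unique $\theta\in(\rho,1/k)$ with
$$\frac{(k-1)m}{1-k\theta}=\frac{\log d}{H(\theta)}=:\nu. \tag{4}$$

**Theorem 2.** *Let $\rho<1/k$, let $K$ have degree $k$, and let $f=\sum_{l=1}^m\beta_lK(z_l,\cdot)$ with all $\beta_l\neq0$.*

1. *With high probability, $n_\rho(f)\le(1+o(1))\nu$.*
2. *If $(z_1,\dots,z_m)$ is drawn from a joint density and $m=o(d^{k-1})$, then $n_\rho(f)/\nu\to1$ in probability.*

For generic $m$-point models, the two theorems give the following sizes.

| | $m\ll\log d$ | $\log d\ll m\ll d^{k-1}$ |
|---|---|---|
| $\rho<1/k$ | $\sim\log d\,/\,H(1/k)$ | $\sim(k-1)m/(1-k\rho)$ |
| $\rho>1/k$ | $\Theta(d^{k-1})$ | $\Theta(d^{k-1})$ |

In the right-hand column, even an arbitrarily small fixed corruption rate costs a factor of at least $k-1$.

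### 4.3 Approximation Results

Take $K(x,x')=(\langle x,x'\rangle/d)^k$ and $f=K(z,\cdot)$ with $z\in\{\pm1\}^d$, so that $\|f\|_{\mathcal H}=1$. Let $\mathcal E_n$ be the infimum of $\|f-\tilde f\|_{\mathcal H}^2$ over the KRR models $\tilde f$ of labeled completions of $n$ templates.

**Theorem 3.** *Fix $n$ and let $d\to\infty$. Up to terms tending to zero in probability,*
$$\mathcal E_n\le k\,e^{-nH(1/k)}\quad\text{if }\rho<1/k,$$
$$\frac1{(n+1)^k}\le\mathcal E_n\le\frac1{(1-\rho)^k\,n}\quad\text{if }\rho\ge1/k.$$
*The same bounds hold when frozen pixels are set to zero.*

## 5 Related Work

**Theory of dataset distillation:** Izzo and Zou (2023) give exact distillations for generalized linear models, along with impossibility results. Maalouf et al. (2023) bound the distilled size for KRR through the effective degrees of freedom. Chen et al. (2024) show that one point per class is necessary and sufficient in several KRR settings. These results concern uncorrupted support points. We know of no earlier size bound for $\mathrm{KIP}_\rho$.

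**Secret sharing:** Algorithm 1 descends from Shamir (1979). The fraction $1/k$ is familiar from Barkol et al. (2010), who show that $k$ shared secrets can be multiplied locally exactly when no $k$ forbidden sets cover all players. We borrow their covering idea for Theorem 3. It does not give Theorem 1: once $n$ is a large multiple of $\log d$, with high probability no $k$ masks cover the rows.

**Relations among tensor powers:** Li and Liu (2026) use products of codes to show that a minimal relation among $k$th powers of vectors spanning an $r$-dimensional space has at least $k(r-1)+2$ terms. This is the closest result we know to Theorem 4. Since $r\le d$, it cannot force more than $kd$ terms. Independence of many more powers is known for smoothed vectors (Bhaskara et al., 2014) and random Boolean vectors (Luh, 2026). In those models, no coordinate is chosen after the randomness.

**Tools:** We use Kneser's theorem for codes (Mirandola and Zémor, 2015) and a lemma of Flanders (1962). The minimization in the proof of Theorem 4 is modeled on the entropy form of the regularity lemma (Tao, 2006).

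## 6 Conclusion

For a kernel of degree $k$, corruption below $1/k$ costs a constant factor and an additive logarithm. Corruption above $1/k$ makes all nonzero models equally expensive, up to constants. The exact size at $\rho=1/k$ remains open, as does the correct exponent in the second part of Theorem 3.

## A Remarks on the Definition of Corrupted Size

We freeze pixels independently, so $\rho$ is the expected corrupted fraction of an image. As in KIP, free pixels and labels are unconstrained reals. This strengthens the lower bounds, but our constructions can be badly conditioned, and we do not claim that gradient descent finds them.

The exact lower bounds use the fact that the noise has a density. They do not cover zero filling, although Theorem 3 does. The experiments of Nguyen et al. measure accuracy with non-polynomial kernels, so they do not conflict with Theorem 1.

## B Theoretical Results

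### B.1 Constructions

**Proposition 1.** *Under (3), Algorithm 1 can be carried out and reproduces $f$, whatever the frozen values.*

*Proof.* Let $Q$ be the monic polynomial whose roots are the $n+m$ nodes. If the nodes are distinct and $\deg h\le n+m-2$, then the top coefficient in Lagrange's formula gives
$$\sum_l\frac{h(u_l)}{Q'(u_l)}+\sum_i\frac{h(v_i)}{Q'(v_i)}=0.$$
For Step 1 it therefore suffices to arrange $Q'(u_l)=\sigma/\beta_l$ for some $\sigma\ne0$, and to put $a_i=-\sigma/Q'(v_i)$.

Condition (3) implies $n\ge m$. Fix distinct $u_1,\dots,u_m,v_{m+1},\dots,v_n$. The map $(v_1,\dots,v_m)\mapsto(Q'(u_l))_l$ vanishes at $(u_1,\dots,u_m)$, where its Jacobian is diagonal and invertible. For small $\sigma\neq0$ it thus takes the value $(\sigma/\beta_l)_l$ nearby. The nodes are then distinct, because $Q'(u_l)\ne0$.

Step 2 imposes at most $m+t$ conditions on each $P_s$, so it is possible. For $g\in\mathcal H$, the polynomial $h=g(P_1,\dots,P_d)$ has degree at most $k(m+t-1)\le n+m-2$. Hence $\sum_ia_ig(x_i)=\sum_l\beta_lg(z_l)$, which is (1). ∎

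**Proposition 2.** *Let $D=\binom{d+k-1}{k-1}$ and $h=\lceil2(1-\rho)^{-2k}D\rceil$. With probability at least $1-de^{-D/4}$, every $f\in\mathcal H$ is reproduced by a labeled completion of the first $2h$ templates.*

*Proof.* Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. Call a set *determining* if no nonzero element of $\mathcal P_{k-1}$ vanishes on it. The $D$ points $\alpha\in\mathbb Z_{\ge0}^d$ with $\sum_s\alpha_s\le k-1$ form a determining set.

Let $G_i$ be the set of coordinates free in both templates $i$ and $i+h$. Fix $s$. For $i=1,\dots,h$ in turn, assign the first unassigned $\alpha$ to $i$ if $\{s\}\cup\operatorname{supp}\alpha\subset G_i$. Each attempt succeeds with conditional probability at least $(1-\rho)^{2k}$. By Chernoff's bound, all $\alpha$ are assigned except with probability $e^{-D/4}$.

Suppose this succeeds for every $s$. For each $s$, the tuples $(\xi_i)\in\prod_i\mathbb R^{G_i}$ for which $\{\xi_i:s\in G_i\}$ is determining then form a nonempty Zariski open set. Choose a tuple in all $d$ of these sets.

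Let $\mu(a,X)\in\mathcal P_k^*$ be the functional $g\mapsto\sum_ia_ig(x_i)$. It is zero at the point $x_i=x_{i+h}=\xi_i$, $a_i=-a_{i+h}=1$, where all frozen positions hold zero. Its differential there, with respect to $a$ and the free entries, is onto. Indeed, if $g$ annihilates the image, then $g(\xi_i)=0$ and $\partial_sg(\xi_i)=0$ for $s\in G_i$. This forces every $\partial_sg$ to vanish, and then $g=0$.

By the implicit function theorem, all sufficiently small functionals are attained for all sufficiently small frozen values. Extend $\langle f,\cdot\rangle_{\mathcal H}$ to $\Lambda\in\mathcal P_k^*$. Multiply the actual frozen values by a small $\sigma>0$, and find $(a,X)$ attaining $g\mapsto\sigma\Lambda(g(\sigma\,\cdot))$. Then $(a/\sigma,X/\sigma)$ has the actual frozen values and satisfies (1). ∎

### B.2 Short relations

For subspaces $U,V\subset\mathbb R^n$, let $UV$ be the span of the coordinatewise products $uv$. Let $U|_R$ be the projection of $U$ onto the coordinates in $R$. The *components* of $U$ are the parts of the finest partition of $[n]$ for which $U=\bigoplus_RU|_R$. Their number $\kappa(U)$ is the dimension of the stabilizer algebra $\{w:wU\subset U\}$.

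**Lemma 1** (Mirandola and Zémor, 2015, Theorem 3.3 in the arXiv version). *For subspaces $U,V\subset\mathbb R^n$,*
$$\dim UV\ge\dim U+\dim V-\kappa(UV).$$

They state this for nonzero subspaces. It is trivial if either one is zero.

**Lemma 2** (Flanders, 1962). *In a linear space of real bilinear forms, let $\phi_0$ have maximal rank, with left and right kernels $U_0$ and $V_0$. Then every form in the space vanishes on $U_0\times V_0$.*

*Proof.* Let $r$ be the rank, and suppose $\phi(u,v)\ne0$ with $u\in U_0$, $v\in V_0$. Border an invertible $r\times r$ block of $\phi_0$ by $u$ and $v$. The corresponding minor of $\phi_0+t\phi$ has a nonzero linear term in $t$, contradicting maximality. ∎

**Theorem 4.** *For $k\ge2$ and $\eta,\gamma\in(0,1)$ there is $c>0$ with the following property. Let $N\le cd^{k-1}$. Let the masks $\Omega_1,\dots,\Omega_d$ be i.i.d. random subsets of $[N]$ with $\Pr(R\subset\Omega_1)\ge2\gamma$ whenever $|R|\le1/\eta$, and put $p_i=\Pr(i\in\Omega_1)$. Then the following holds with high probability, uniformly in $N$ and in the law of the masks.*

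*Let $X\in\mathbb R^{N\times d}$ and $0\ne a\in\mathbb R^N$ be arbitrary, and put $W=\sum_ia_ix_i^{\otimes k}$. If the frozen entries of $X$ are algebraically independent over the field $\mathbb Q(W)$ generated by the entries of $W$, then the mean $\bar p$ of $p_i$ over the support of $a$ satisfies*
$$\bar p\le1/k+2\eta.$$

The column span of $X$ has dimension at most $d$, which is too small for Lemma 1 to be useful. We replace it by larger spaces that can be described with few parameters. We then transfer the relation to these spaces one tensor factor at a time. Each of the $k-1$ transfers divides the rank of the error by a constant multiple of $d$.

*Proof.* Let $\delta\in(0,1)$ be small in terms of $k,\eta,\gamma$. Implied constants below depend only on $k$ and $\gamma$. Put
$$q=\lceil(k+2)/\delta^2\rceil,\qquad b=\lfloor d/q^k\rfloor,\qquad d_j=q^{k+1-j}b,\qquad c=(2q^k)^{1-k}.$$
For large $d$ we have $N\le b^{k-1}$. For each $1\le j\le k$, divide the first $d_1$ columns into consecutive *blocks* of length $d_j$. Hoeffding's inequality and a union bound over polynomially many events show that, with high probability, every block $B$ satisfies:

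**(M)** Each row $i$ is frozen in at least $(p_i-\eta)|B|$ columns of $B$. Each set of at most $1/\eta$ rows is entirely frozen in at least $\gamma|B|$ columns of $B$.

The rest of the proof is deterministic. Delete the rows with $a_i=0$, which preserves (M), and let $n\geq1$ be the number of remaining rows. Orthogonality will refer to the nondegenerate pairing $\sum_ia_iu_iv_i$ on $\mathbb R^n$. Write $[u,v,w]=\sum_ia_iu_iv_iw_i$.

**Step 1: Hulls.** An affine space is *defined over* a field $F\subset\mathbb R$ if it is the solution set of linear equations with coefficients in $F$. A *hull* of a block $B$ is a pair $(F,L)$, with $L\subset\mathbb R^n$ a subspace, such that $v+L$ is defined over $F$ for every column $v$ of $X$ in $B$.

Write $\operatorname{td}$ for transcendence degree. Let $\Delta(B,F)$ be the number of frozen entries in $B$ minus their transcendence degree over $F$. This quantity is superadditive over disjoint blocks. It increases by at most $\operatorname{td}(F'/F)$ when $F$ is enlarged to $F'$.

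Let $F_0=\mathbb Q(W,a)$, and let $B_1$ be the block of length $d_1$. Then $\Delta(B_1,F_0)\le n\le\delta nd_1$.

Suppose that $B_j$ has length $d_j$ and $\Delta(B_j,F_{j-1})\le j\delta nd_j$. Among hulls of $B_j$ whose field contains $F_{j-1}$, choose $(F_j,L_j)$ to minimize
$$\dim L_j+\frac{\operatorname{td}(F_j/F_{j-1})}{\delta d_j}.$$
The hull $(F_{j-1},\mathbb R^n)$ has cost $n$, and only finitely many smaller costs are possible. So the minimum exists and $\operatorname{td}(F_j/F_{j-1})\le\delta nd_j$. Consequently
$$\Delta(B_j,F_j)\le(j+1)\delta nd_j. \tag{A1}$$
If $j<k$, superadditivity gives a block $B_{j+1}\subset B_j$ of length $d_{j+1}$ with $\Delta(B_{j+1},F_j)\le(j+1)\delta nd_{j+1}$, and we continue.

If $(F',L')$ is a hull of $B_j$ with $F'\supset F_j$, then so is $(F',L_j\cap L')$. Minimality therefore gives
$$\operatorname{td}(F'/F_j)\le\delta^2nd_j\quad\Longrightarrow\quad\dim L_j-\dim(L_j\cap L')\le\delta n. \tag{A2}$$

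**Step 2: Hulls are large.** Let $\operatorname{null}_L(R)=|R|-\dim L|_R$. This is the dimension of the space of linear relations that $L$ satisfies among the coordinates in $R$. It is monotone in $R$ and superadditive over disjoint sets.

The frozen entries of a column $s\in B_j$ form a point of an affine space defined over $F_j$, of dimension $\dim L_j|_{\Omega_s}$. Their transcendence degree over $F_j$ is at most this dimension. Hence $\sum_{s\in B_j}\operatorname{null}_{L_j}(\Omega_s)\le\Delta(B_j,F_j)$.

Let $L\subset L_j$ have codimension at most $2\delta n$. By (A1), the mean of $\operatorname{null}_L(\Omega_s)$ over $s\in B_j$ is at most $e:=(k+3)\delta n$. We deduce three facts.

- **(i)** $\dim L\ge(\bar p-\eta)n-e$.
- **(ii)** $\dim L|_Z\ge\gamma|Z|-e$ for every $Z\subset[n]$.
- **(iii)** A family of disjoint sets $R$ with $\operatorname{null}_L(R)>0$ has at most $\eta n+e/\gamma$ members.

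For (i) and (ii), average the inequality $\dim L|_Z\ge|Z\cap\Omega_s|-\operatorname{null}_L(\Omega_s)$ over $s$ and use (M). For (iii), at most $\eta n$ members have size above $1/\eta$. Each other member lies in at least a fraction $\gamma$ of the masks, while $\Omega_s$ contains at most $\operatorname{null}_L(\Omega_s)$ members.

**Step 3: Transferring the relation.** Let $V_j$ be the span of the columns in $B_j$. Put $M_j=V_{j+1}\cdots V_k$, with $M_k=\mathbb R\mathbf 1$, and let $C_1=L_1$. For $j=2,\dots,k$ we construct a vector $w_j\in\mathbb R^n$ and subspaces
$$S_j\subset C_{j-1},\qquad T_j\subset L_j,\qquad C_j=S_jT_j,$$
where both inclusions have codimension at most $2\delta n$. The space $C_j$ will be defined over $F_j(w_2,\dots,w_j)$, and the rank $r_j$ of the pairing between $C_j$ and $M_j$ will satisfy
$$r_j\le\delta n/b^{\,j-1}. \tag{A3}$$

For $j=1$, let $F'$ be $F_1$ with all entries in $B_2$ adjoined. Then $\operatorname{td}(F'/F_1)\le nd_2\le\delta^2nd_1$. The space $M_1$ is spanned by products of $k-1$ columns in $B_2$, and the pairing of any column with such a product is an entry of $W$. So $(F',M_1^\perp)$ is a hull of $B_1$, and (A2) gives $r_1\le\delta n$.

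Now let $j\ge2$ and put $A_0=C_{j-1}$. For $l=1,\dots,b$, choose $y_l\in V_j$ to maximize the rank of $[\,\cdot\,,y_l,\cdot\,]$ on $A_{l-1}\times M_j$, and let $A_l$ be the left kernel. Since $M_{j-1}=V_jM_j$, every $A_l$ contains $C_{j-1}\cap M_{j-1}^\perp$. The ranks $\dim A_{l-1}-\dim A_l$ therefore sum to at most $r_{j-1}$.

Choose $l$ whose rank is at most $r_{j-1}/b$. Let $A=A_l$, and let $M'$ be the corresponding right kernel. Then
$$\operatorname{codim}_{C_{j-1}}A\le r_{j-1}\le\delta n,\qquad\operatorname{codim}_{M_j}M'\le r_{j-1}/b.$$
By Lemma 2, $[A,V_j,M']=0$. Thus $L'=(AM')^\perp$ contains every column in $B_j$.

The space $L'$ is defined over the field $F'$ obtained from $F_j$ by adjoining $w_2,\dots,w_{j-1}$, the vectors $y_1,\dots,y_b$, and the columns in $B_{j+1}$ (none if $j=k$). So $(F',L')$ is a hull of $B_j$, and
$$\operatorname{td}(F'/F_j)\le n(k+b+d_j/q)\le(k+2)nd_j/q\le\delta^2nd_j.$$
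By (A2), $L_j\cap L'$ has codimension at most $\delta n$ in $L_j$.

For every $w\in M'$, the form $[\,\cdot\,,\cdot\,,w]$ on $C_{j-1}\times L_j$ vanishes on $A\times(L_j\cap L')$. Its rank is therefore at most $2\delta n$. Choose $w_j\in M'$ to maximize this rank, and let $S_j$ and $T_j$ be the left and right kernels. They have the required codimensions. They are defined over $F_j(w_2,\dots,w_j)$, because they are determined by linear equations involving only $a$, $C_{j-1}$, $L_j$ and $w_j$. Lemma 2 gives $C_j\perp M'$, so $r_j\le r_{j-1}/b$. This completes the construction.

Since $n\le b^{k-1}$, inequality (A3) gives $r_k<1$. Hence $r_k=0$, which says that
$$S_k\perp T_k. \tag{A4}$$

**Step 4: Counting components.** We show that $\kappa(C_j)\le\eta n+O(\delta n)$ for $2\le j<k$.

Write $U\preceq V$ if $uU'\subset V$ for some vector $u$ without zero entries and some subspace $U'\subset U$ of codimension $O(\delta n)$. This implies, for every $Z\subset[n]$,
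$$\dim U|_Z\le\dim V|_Z+O(\delta n),\qquad\dim(U\cap\mathbb R^Z)\le\dim(V\cap\mathbb R^Z)+O(\delta n). \tag{A5}$$

By (ii), $T_j$ contains a vector $v$ with at most $e/\gamma$ zeros. Let $u$ be $v$ with its zeros replaced by ones. Let $U'$ consist of the vectors of $S_j$ that vanish on those coordinates. Then $uU'=vU'\subset C_j$, so $C_{j-1}\preceq C_j$. Together with (A4), this gives
$$L_1=C_1\preceq C_2\preceq\dots\preceq C_{k-1}\preceq T_k^\perp.$$

The singleton components of $C_j$ form two sets: a set $Z_0$ on which $C_j$ vanishes, and a set $Z_1$ with $\mathbb R^{Z_1}\subset C_j$. Applying (A5) along the chain gives $\dim L_1|_{Z_0}=O(\delta n)$ and
$$\dim T_k|_{Z_1}=|Z_1|-\dim(T_k^\perp\cap\mathbb R^{Z_1})=O(\delta n).$$
By (ii), $|Z_0|+|Z_1|=O(\delta n)$.

Let $R$ be a component with $|R|\ge2$. Then $C_j|_R\ne\mathbb R^R$, and no coordinate in $R$ vanishes identically on $C_j$. So some vector of $S_j$ has no zeros on $R$. Multiplying by it gives $\dim T_j|_R\le\dim C_j|_R<|R|$. By (iii), there are at most $\eta n+O(\delta n)$ such components.

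**Step 5: Counting dimensions.** Lemma 1, Step 4 and (i) give, for $2\le j<k$,
$$\dim C_j\ge\dim C_{j-1}+(\bar p-2\eta)n-O(\delta n).$$
Apply (i) also to $C_1$ and $T_k$. By (A4),
$$n\ge\dim S_k+\dim T_k\ge k\bar pn-(2k-2)\eta n-O(\delta n).$$
Choose $\delta$ so that the last error term is at most $2\eta n$. Then $\bar p\le1/k+2\eta$. ∎

### B.3 Proofs of Theorems 1–3

*Proof of Theorem 1.* The upper bound is Proposition 2. For the lower bound, choose $\eta$ with $1/k+2\eta<\rho$, and put $2\gamma=\rho^{1/\eta}$. Given the masks, the frozen entries have a joint density. They are therefore almost surely algebraically independent over the countable field $\mathbb Q(W_f)$.

Since all $p_i=\rho$, Theorem 4 shows that, with high probability, no completion of $\lfloor cd^{k-1}\rfloor$ templates satisfies (2) with $a\ne0$. The choice $a=0$ does not reproduce $f\neq0$. The same argument with $W=0$ proves linear independence. ∎

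*Proof of Theorem 2.* Fix $\zeta\in(0,1)$. For Part 1, let $n=\lceil(1+\zeta)\nu\rceil$ and $t=\max_s|\Omega_s|$. Chernoff's bound gives
$$\Pr(t>\theta n)\le de^{-nH(\theta)}\le d^{-\zeta}.$$
If $t\le\theta n$, then $n-kt\ge(1-k\theta)\nu=(k-1)m$. So (3) holds and Proposition 1 applies.

For Part 2, let $n=\lfloor(1-\zeta)\nu\rfloor$, which tends to infinity. By passing to subsequences we may assume $\theta\to\theta_*\in[\rho,1/k]$. We select $d'$ columns and a constant $\theta'$ as follows.

- If $\theta_*=\rho$, keep all columns and put $\theta'=\rho$. Here $\nu=O(m)$.
- If $\theta_*>\rho$, then $\nu=\Theta(\log d)$. Choose $\theta'\in(\theta_*,1)$ with $\tau:=(1-\zeta)H(\theta')/H(\theta_*)<1$. Keep the columns with exactly $\lceil\theta'n\rceil$ frozen entries. By Stirling's formula, each is kept with probability $d^{-\tau+o(1)}$, so $d'=d^{1-\tau+o(1)}$ with high probability. Conditionally on which columns are kept, their masks are independent uniform subsets of that size.

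In both cases $n+m\le2\nu=o((d')^{k-1})$. Moreover, any fixed number of rows are jointly frozen in a kept column with probability bounded away from zero.

Append the $z_l$ as fully frozen rows. Almost surely, all frozen entries are algebraically independent over $\mathbb Q$. A completion reproducing $f$ would give
$$\sum_ia_ix_i^{\otimes k}-\sum_l\beta_lz_l^{\otimes k}=0,$$
and this relation persists on the kept columns. It involves all $m$ appended rows, so $\bar p\ge(m+\theta'n)/(m+n)$. By (4),
$$k(m+\theta'n)-(m+n)=(1-k\theta)(\nu-n)+k(\theta'-\theta)n.$$
In either case, the right side is at least a positive constant times $\nu$ for large $d$. Thus $\bar p-1/k$ is bounded below by a positive constant. Theorem 4, with $\eta$ small enough, excludes such a relation with high probability. ∎

*Proof of Theorem 3.* The squared error is $d^{-k}\|E\|_F^2$, where $E=z^{\otimes k}-\sum_ia_ix_i^{\otimes k}$. For the upper bounds we may assume zero filling. Indeed, multiplying the free entries by $\sigma$ and $a$ by $\sigma^{-k}$ removes the noise as $\sigma\to\infty$.

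Let $\rho<1/k$ and $G=\{s:|\Omega_s|<n/k\}$. Apply Proposition 1 with $m=1$ to the columns in $G$, and set the other columns to zero. The error is $1-(|G|/d)^k\le k(1-|G|/d)$. The law of large numbers and Chernoff's bound give the first claim.

For any $\rho$, we can instead copy $z$ into all free entries and take $a_i=1/(n(1-\rho)^k)$. An entry of $E$ with distinct indices has mean zero and variance at most $1/(n(1-\rho)^k)$. The error is a polynomial in the empirical frequencies of the $2^n$ masks, and it converges in probability to this variance.

Now let $\rho\ge1/k$. For $\omega\subset[n]$, let $\pi_\omega=\Pr(\Omega_1=\omega)$ and $J_\omega=\{s:\Omega_s=\omega\}$. In $\mathbb R^{J_\omega}$, project $z|_{J_\omega}$ onto the Euclidean orthogonal complement of the frozen vectors $x_i|_{J_\omega}$, $i\in\omega$. Rescale the projection to a vector $\psi_\omega$ with $\langle\psi_\omega,z\rangle=1$. The noise is centered and $n$ is fixed, so the law of large numbers gives
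$$\|\psi_\omega\|^2=\frac{1+o(1)}{\pi_\omega d}.$$
This also holds for zero filling, and $\psi_\omega$ does not depend on the completion.

Given a completion, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(z,x_1,\dots,x_n)$. The $\psi_\omega$ have disjoint supports, so $\sum_\omega\|\Pi\psi_\omega\|^2/\|\psi_\omega\|^2\le n+1$. Hence
$$\sum_\omega\pi_\omega\|\Pi\psi_\omega\|^2\le(1+o(1))\frac{n+1}d.$$

Construct random sets $\omega_1,\dots,\omega_k$ covering $[n]$ as follows. Independently for each row, put it in one uniformly chosen set, and in each other set with probability $(k\rho-1)/(k-1)$. Each $\omega_j$ then has law $\pi$. By averaging and the AM–GM inequality, some cover satisfies
$$\prod_j\|\Pi\psi_{\omega_j}\|^2\le(1+o(1))\Big(\frac{n+1}d\Big)^k.$$
Every $x_i$ is orthogonal to one of these $\psi_{\omega_j}$. Therefore
$$1=\Big\langle E,\bigotimes_j\psi_{\omega_j}\Big\rangle=\Big\langle E,\bigotimes_j\Pi\psi_{\omega_j}\Big\rangle.$$
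The Cauchy–Schwarz inequality gives $d^{-k}\|E\|_F^2\ge(1-o(1))(n+1)^{-k}$, uniformly over labeled completions. ∎
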